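# Fine Stratification on Continuous Covariates from Any Starting Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finely stratified experiments require matching $n$ units into homogeneous groups of size $k$. Cytrynbaum (2021) sorts the units along a space-filling path and then polishes the groups with balanced $k$-means, but his match quality guarantee comes entirely from the sort. We ask what polishing guarantees by itself. Suppose the covariates are iid in fixed dimension $v\ge2$, with a density bounded above and below on a convex body. We show that balanced $k$-means contracts the matching objective geometrically, down to order $k^{C}n^{-2/v}$, simultaneously for every starting partition. For fixed $k$, it reaches the optimal order in $O(\log n)$ iterations, and its worst fixed point is within a factor $O_p(1)$ of the global optimum. This is an effect of sampling noise, since the population version of the algorithm has arbitrarily bad fixed points. For fixed $k$, we also obtain tight matching from every start for any density with a finite second moment. A single binary covariate can overturn these conclusions.

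## 1 Introduction

The precision of a finely stratified experiment depends on how well its units are matched. For covariates $\psi_i\in\mathbb R^v$ and a partition $\mathcal G$ into groups of size $k$ with centroids $\bar\psi_g$, match quality is measured by

$$F(\mathcal G)=\frac1n\sum_{g\in\mathcal G}\sum_{i\in g}|\psi_i-\bar\psi_g|^2 .$$

Cytrynbaum (2021) shows that *tight matching*, meaning $F=o_p(1)$, yields nonparametric variance reductions when participants are sampled and again when treatments are assigned. Minimizing $F$ is NP-hard in general, already for triples (Pyatkin et al., 2017). He therefore builds an initial partition by spatial sorting and improves it with the balanced $k$-means iteration of Malinen and Fränti (2014).

In his nine applications, this polishing step lowers $F$ by 56% on average. Yet the theory uses only that polishing never raises $F$. Can the iteration stop at a badly matched partition if it is started somewhere else?

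There is good reason to expect that it can. Cut the uniform distribution on the unit square into equal vertical strips. Their centroids lie on a horizontal line, and the best balanced assignment to these centroids returns the same strips (Mérigot et al., 2021, Remark 2). The second covariate is never matched, however many strips we use.

In a sample, each strip holds only $k$ units, so its centroid misses the line by about $k^{-1/2}$. This destroys one bad fixed point, but it does not settle the question. For fixed $k$ there are $e^{\Theta(n\log n)}$ partitions, and the noise might cancel in one of them. We show that with high probability it cannot cancel in any partition the algorithm can produce, even approximately. Our results are as follows.

1. In Section 3, we consider densities bounded above and below on a convex body. We prove that $F$ contracts at rate $1-k^{-C}$ per iteration, down to order $k^Cn^{-2/v}$, uniformly over starting partitions. For fixed $k$, every fixed point therefore has the optimal order $n^{-2/v}$. Cytrynbaum's guarantee for bounded covariates is $n^{-2/(v+1)}$.

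2. For fixed $k$ and any density with $E|\psi|^2<\infty$, we show that any diverging number of iterations gives tight matching from every start. The sorting guarantee needs more than $v+1$ moments, though it needs no density. An example shows that our density assumption cannot be dropped.

3. In Section 4, we apply these results to both stages of a survey experiment with fixed propensities. Under the density bounds and Lipschitz outcome regressions, the normalized variance is within $O(n^{-2/v})$ of its limit.

Throughout, the dimension is fixed and the metric used for matching has bounded condition number.

### 1.1 Related Literature

The closest analysis of the iteration is by Mérigot et al. (2021), who study its population version with $K$ centers. They prove a Polyak–Łojasiewicz inequality, which bounds the objective by the movement of the centers plus an error term. Their error is of order $K^{-1}s^{1-v}$, where $s$ is the smallest distance between centers. It is at best of order $K^{-1/v}$, and the strips show that some condition on the centers is needed. Theorem 3.1(i) is an inequality of this type for samples. It requires no spacing between centers, and for fixed $k$ its error has the optimal order.

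Bai et al. (2022) prove tight matching for optimal pairs. For $v\ge3$, Cytrynbaum (2026) shows that pairings which no exchange between two pairs can improve have excess variance $O(n^{-2/v})$ for Lipschitz outcome models. He also shows that this rate is minimax among assignment designs. His notion of local optimality differs from ours, because balanced $k$-means holds the centers fixed while it reassigns units. The order $n^{-2/v}$ can also be attained by classical space-filling curve constructions (Steele, 1997). Our contribution is that balanced $k$-means reaches it quickly from every start.

Chandra et al. (1999) prove a result in a similar spirit for 2-optimal tours through random points. In the other direction, Lederman et al. (2026) show that nearly every partition can be a fixed point of ordinary $k$-means in high dimension.

Our proofs use several known ideas. Balanced assignments are induced by power diagrams (Aurenhammer et al., 1998), and geometric partitions can be counted by sign patterns (Inaba et al., 1994). Conditioning on all but a few points is standard in smoothed analysis (Arthur et al., 2011). Lemma A.3(2) is the usual cone argument for monotone transport maps (cf. Bouchitté et al., 2007). The covering step of Lemma A.4 is modeled on coverings by Macbeath regions (Bárány and Larman, 1988) and by sections of convex functions (Caffarelli and Gutiérrez, 1996).

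## 2 Setting and Algorithm

Fix $v\ge2$ and let $2\le k\le n$. Except in Proposition 3.4, the covariates $\psi_1,\dots,\psi_n\in\mathbb R^v$ are iid with a Lebesgue density $f$. A *$k$-partition* of $S\subseteq[n]$ is a partition of $S$ into groups of size $k$. We call $S$ *full* if it omits fewer than $k$ units, so that a remainder group may be removed in any way.

Covariates are usually standardized before matching. To allow this, fix $\kappa\ge1$. A *metric* is a symmetric matrix $A$ with $I\preceq A\preceq\kappa I$, and we write $\langle x,y\rangle_A=x'Ay$. The metric may depend on the data. Rescaling $A$ does not affect the algorithm, so only its condition number is restricted.

**Definition 2.1 (Steps and Runs).** A *step* on $S$ consists of a metric $A$, a $k$-partition $\mathcal G$ of $S$, and distinct centers $(\mu_g)_{g\in\mathcal G}$ with the following property. Among all assignments of $k$ units of $S$ to each of these centers, $\mathcal G$ minimizes

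$$\sum_{g}\sum_{i\in g}|\psi_i-\mu_g|_A^2 .$$

The *movement* of the step is $\Delta=\frac kn\sum_g|\bar\psi_g-\mu_g|^2$.

A *run* of balanced $k$-means on $S$ fixes a metric and an arbitrary $k$-partition $\mathcal G^{(0)}$. It then takes $\mathcal G^{(t+1)}$ from a step whose centers are the centroids of $\mathcal G^{(t)}$, breaking ties arbitrarily. A *fixed point* is a partition that forms a step with its own centroids.

Almost surely, different sets of $k$ units have different centroids, so runs are well defined. Our rate results use the following condition.

**Assumption 2.2.** The density $f$ vanishes outside a convex body $\Omega$, and $0<\underline f\le f\le\bar f<\infty$ on $\Omega$.

## 3 Match Quality Guarantees

Our main result says that the centers must move whenever the groups are badly matched.

**Theorem 3.1 (Contraction).** *Impose Assumption 2.2. There is a constant $C=C(v,\kappa,\Omega,\underline f,\bar f)$ with the following property. For all $2\le k\le n$, there is a function $R_n\ge0$ of the covariates with $E[R_n]\le k^Cn^{-2/v}$ such that, almost surely:*

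*(i) Every step on a full set with centers in $\Omega$ satisfies $F(\mathcal G)\le k^C\Delta+R_n$.*

*(ii) Every run on a full set satisfies, for all $t\ge0$,*

$$F(\mathcal G^{(t)})\le\kappa\,(1-k^{-C})^t\,F(\mathcal G^{(0)})+R_n .$$

The same $R_n$ serves for all runs, so the start may be chosen by an adversary who has seen the data. In particular, $k^C\log n$ iterations give tight matching whenever $k\le n^c$, for a small constant $c>0$.

**Corollary 3.2 (No Bad Fixed Points).** *Impose Assumption 2.2 and fix $k$.*

*(i) Let $F_n^+$ be the largest value of $F(\mathcal G^{(t)})$ over all runs on full sets and all $t\ge k^C\log n$. This includes all fixed points on full sets. Let $F_n^-$ be the smallest value of $F$ over all $k$-partitions of full sets. Then $E[F_n^+]=O(n^{-2/v})$ and $F_n^+/F_n^-=O_p(1)$.*

*(ii) There is a constant $C_k$ such that, with probability tending to one, every fixed point on a full set satisfies $\max_g\max_{i\in g}|\psi_i-\bar\psi_g|\le C_k(\log n/n)^{1/v}$.*

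Cytrynbaum standardizes each covariate by its sample range. Under Assumption 2.2 the ranges converge to positive limits, so for large $\kappa$ his metric is covered with probability tending to one. His algorithm, run to convergence with fixed $k$, thus has $F=O_p(n^{-2/v})$.

**Idea of the Proof.** The groups of a step lie in the cells of a power diagram. We show that $K$ such cells can be enclosed in ellipsoids of bounded total volume, chosen from only $C^K$ possible lists. This leaves $k^{O(K)}$ ways to group $kK$ random units, apart from a few exceptional ones.

Now suppose many wide groups move by at most a fraction $\epsilon$ of their width. Optimality of the assignment forces their centroids into a thin set. For each group, this has probability $O(k^2\epsilon)$, so taking $\epsilon=k^{-C}$ beats the count. We apply this argument at every location and scale.

**Remark (Dependence on $k$).** The factor multiplying $\Delta$ must grow with $k$. Take uniform covariates on the unit square, with $A=I$ and $k\mid n$. Group the units in order of their first coordinate, and let $\mu_g=(\bar\psi_g^{(1)},1/2)$. This is a step with $E[\Delta]=1/(12k)$ and $E[F]\ge(k-1)/(12k)$. Letting $n\to\infty$ shows that the factor is at least $k-1$. We do not determine its best power of $k$.

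**General Densities.** Tight matching needs neither bounds on the density nor a convex support.

**Theorem 3.3 (Tight Matching).** *Suppose $\psi$ has a density and $E|\psi|^2<\infty$. Fix $k$ and let $t_n\to\infty$. Then $\sup F(\mathcal G^{(t)})=o_p(1)$, where the supremum is over all $S\subseteq[n]$, all runs on $S$, and all $t\ge t_n$.*

**Discrete Covariates.** Without a density, the starting partition matters.

**Proposition 3.4 (A Binary Covariate).** *Let $k=2$, let $n$ be even, and let $A$ be diagonal. Let $\psi=(U,Z)$, where $U\sim\mathrm{Unif}[0,1]$ and $Z\sim\mathrm{Bernoulli}(1/2)$ are independent. Pair consecutive units in the order of $U$. Almost surely, this pairing is the unique optimal assignment to its own centroids. Moreover, $F\to1/8$ in probability.*

*Proof.* The assignment cost is a weighted sum of a cost in $U$ and a cost in $Z$. By the rearrangement inequality, each is minimized by any assignment that is monotone in its coordinate. The given assignment is the only one monotone in $U$, and so it is the only minimizer of the first cost. It is also monotone in $Z$: units with $Z=0$ have centers at height $0$ or $1/2$, and units with $Z=1$ have centers at height $1/2$ or $1$.

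The coordinate $U$ contributes at most $1/n$ to $F$. Each pair is mixed in $Z$ independently with probability $1/2$, and each mixed pair contributes $1/(2n)$. ∎

## 4 Application to Survey Experiments

Consider Cytrynbaum's two-stage design with fixed rational propensities $q=a_1/k_1$ and $p=a_2/k_2$ in $(0,1)$. The vectors $(\psi_i,Y_i(0),Y_i(1))$ are iid, with $E[Y(d)^2]<\infty$. The eligible units are matched into $k_1$-tuples, and $a_1$ units of each tuple are sampled at random ($T_i=1$). The sampled units are matched into $k_2$-tuples, and $a_2$ units of each are treated ($D_i=1$). Units in the remainder group of either stage receive independent Bernoulli draws.

Let $\tau=Y(1)-Y(0)$ and $\bar Y=(1-p)Y(1)+pY(0)$, and define

$$\hat\theta=\frac1n\sum_{i=1}^n\frac{T_i(D_i-p)Y_i}{qp(1-p)},\qquad V=\operatorname{Var}(\tau)+\frac{1-q}{q}E[\operatorname{Var}(\tau|\psi)]+\frac{E[\operatorname{Var}(\bar Y|\psi)]}{qp(1-p)} .$$

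We require that the partitions depend only on the covariates, on independent randomness and, at the second stage, on $T_{1:n}$. Cytrynbaum (2021, Section 4) proves that if both partitions have $F=o_p(1)$, then $\sqrt n(\hat\theta-E[\tau])\Rightarrow\mathcal N(0,V)$.

**Corollary 4.1 (Survey Experiments).** *Form each partition by at least $t_n$ iterations of balanced $k$-means, from any start that meets the requirement above.*

*(i) If $\psi$ has a density, $E|\psi|^2<\infty$ and $t_n\to\infty$, then $\sqrt n(\hat\theta-E[\tau])\Rightarrow\mathcal N(0,V)$.*

*(ii) Impose Assumption 2.2 and let $E[Y(d)|\psi]$ be Lipschitz for $d=0,1$. There is a constant $C'$ such that $t_n\ge C'\log n$ implies $n\operatorname{Var}(\hat\theta)=V+O(n^{-2/v})$.*

## 5 Recommendations for Practice

With a few continuous covariates, an experimenter may start balanced $k$-means from a greedy match, a random partition or existing blocks. Running it to convergence gives tight matching in each case. For unbounded covariates we suggest standardizing by standard deviations, since ratios of sample ranges can diverge.

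Discrete covariates call for more care, as Proposition 3.4 shows. One option is to keep the spatial sort. Another is to run the iteration on the continuous covariates separately within each of finitely many discrete cells. Theorem 3.3 covers this because it is uniform over subsets.

Our constants are large and have not been optimized. They should not be used to choose an iteration count for a particular sample.

## A Proofs

### A.1 Notation and the Key Estimate

Set $\gamma=1/(2\kappa)$. In a step, let $d_i=|\psi_i-\mu_g|$ for $i\in g$, and let $r_g=\max_{i\in g}d_i$. The covariates are almost surely distinct, so $r_g>0$.

A unit lies in a set $B$ if its covariate does, and $N(B)$ counts the units of $[n]$ in $B$. For a cube or ellipsoid $E$, we write $aE$ for its closed dilate by the factor $a$ about its own center. Events that quantify over steps or affine functions are semialgebraic in the data, hence measurable.

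We use two elementary bounds. For nonzero vectors $x,y$ and a binomial variable $X$ with mean at most $\nu$,

$$\Big|\frac x{|x|}-\frac y{|y|}\Big|\le\frac{2|x-y|}{|y|},\qquad P(X\ge m)\le(e\nu/m)^m.\tag{1}$$

We treat two regimes together:

- In *regime I*, only steps on full sets are considered, and $H=k$.
- In *regime II*, steps on all subsets of $[n]$ are considered, and $H=2^k$.

Since $H\ge k\ge2$, constant factors can be absorbed into powers of $H$.

**Proposition A.1 (Few Stalled Groups).** *For each $\delta\in(0,1)$ there is a positive integer $b=b(v,\kappa,\delta)$ such that the following holds in either regime, with $\epsilon=H^{-b}$. Let $Q$ be a closed cube of side $\ell$ on which $f\le M$. Let $K$ be an integer with $K\ge\epsilon^{-v}$ and $kK\ge6nM\ell^v$. Call a group stalled in $Q$ if all its units lie in $Q$ and*

$$r_g\ge\delta\ell,\qquad|\bar\psi_g-\mu_g|\le\epsilon\ell .$$

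*Then with probability at least $1-3e^{-K}$, every step in which at most $K$ groups have a unit in $Q$ has at most $\delta K$ groups stalled in $Q$.*

Section A.2 derives our results from this proposition, Section A.3 proves it, and Section A.4 contains two geometric lemmas.

### A.2 Proofs of the Main Results

We prove a version of Theorem 3.1(i) that also covers the sampled units. Let $T_i\in\{0,1\}$ be random variables such that, for some $\beta>0$ and every ball $B$,

$$P\big(\#\{i:T_i=1,\ \psi_i\in B\}<\beta nP(\psi\in B)\big)\le\exp\big(-\beta nP(\psi\in B)\big).\tag{2}$$

In regime I we take $T_i\equiv1$. Then (2) holds with $\beta=1/4$ by the Chernoff bound.

**Theorem A.2.** *Impose Assumption 2.2 and (2). In either regime, there is a function $R\ge0$ of $(\psi_{1:n},T_{1:n})$ with $E[R]\le H^Cn^{-2/v}$ and the following property. Almost surely, $F(\mathcal G)\le H^C\Delta+R$ for every step with centers in $\Omega$ on a set $S$ obtained by removing fewer than $k$ units from $\{i:T_i=1\}$. Here $C=C(v,\kappa,\Omega,\underline f,\bar f,\beta)$.*

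*Proof.* We bound $J=n^{-1}\sum_{i\in S}d_i^2$, which is at least $F(\mathcal G)$. No constant below depends on $n$ or $k$.

*Attaching groups to cubes.* Let $\omega=1+2\sqrt v$ and define

$$L_g=\max\{r_h:\ h\in\mathcal G,\ |\mu_h-\mu_g|\le\omega r_h\}.$$

Then $r_g\le L_g\le\operatorname{diam}\Omega$. Attach $g$ to the half-open dyadic cube $Q$ that contains $\mu_g$ and has side $\ell\in[L_g,2L_g)$. Call a cube *active* if some group is attached to it. From now on we consider only dyadic cubes that meet $\Omega$ and have side less than $2\operatorname{diam}\Omega$. There are at most $C\ell^{-v}$ of these with side $\ell$.

If $g$ is attached to $Q$, its units lie in $3Q$. Any group $h$ with a unit in $3Q$ has $|\mu_h-\mu_g|\le r_h+2\sqrt v\,\ell$. If $r_h>\ell$, this would give $L_g\ge r_h>\ell$, which is false. Hence $r_h\le\ell$, and we conclude:

$$\text{if $Q$ is active, every group with a unit in $3Q$ has all its units in $7Q$.}\tag{3}$$

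For each cube $Q$, fix a $(\gamma^2\ell/32)$-net, with at most $C$ points, in the set $\{z\in\Omega:\operatorname{dist}(z,Q)\le(\omega+1)\ell\}$. The *test balls* of $Q$ are the balls of radius $\gamma^2\ell/32$ about these points. Each contains a homothetic copy of $\Omega$ that lies in $\Omega$ and has diameter $\gamma^2\ell/32$. So there is $c_1>0$ such that every test ball $B$ has $\beta P(\psi\in B)\ge2c_1\ell^v$.

Suppose $g$ is attached to $Q$ and $h$ attains $L_g$, so that $r_h\in(\ell/2,\ell]$. Apply Lemma A.3(2) to $h$. The resulting ball has radius at least $\gamma^2\ell/16$. Its center lies in $\Omega$ by convexity and is within $(\omega+1)\ell$ of $\mu_g$. It therefore contains a test ball of $Q$. Thus:

$$\text{if $Q$ is active, it has a test ball in which every unit $j\in S$ has } d_j\ge\gamma\ell/4.\tag{4}$$

*Good cubes.* Let $\delta$ be a constant chosen below, and take $\epsilon$ from Proposition A.1. For a cube of side $\ell$, put $K=\lceil6n\bar f(7\ell)^v/k\rceil$. Define $\ell_0$ by $n\ell_0^v=H^{C_0}$. Choose $C_0$, depending on $\delta$, so large that $\ell\ge\ell_0$ implies

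$$K\ge\epsilon^{-v},\qquad c_1n\ell^v\ge k,\qquad kK\le C_1n\ell^v,\quad\text{where } C_1=6\cdot7^v\bar f+1 .$$

Call a cube $Q$ with $\ell\ge\ell_0$ *good* if the following three conditions hold, and *bad* otherwise:

- $N(7Q)\le kK$.
- Each test ball of $Q$ contains at least $2c_1n\ell^v$ units with $T_i=1$.
- The conclusion of Proposition A.1 holds for $3Q$ and $K$.

Whether a cube is good does not depend on the step. By (1), (2) and Proposition A.1,

$$P(Q\text{ is bad})\le C\exp(-cn\ell^v/k).\tag{5}$$

By (4), an active good cube has at least $c_1n\ell^v$ units of $S$ with $d_j\ge\gamma\ell/4$ in its test balls. A point lies in test balls of at most $C$ cubes of each side. Summing over dyadic $\ell$ gives

$$\sum_{Q\text{ active, good}}\ell^{v+2}\le\frac Cn\sum_{j\in S}\ \sum_{\ell\le4d_j/\gamma}\ell^2\le C_2J.\tag{6}$$

The constants $c_1,C_1,C_2$ do not depend on $\delta$. We can therefore fix $\delta>0$ with

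$$20\,\delta C_1C_2\le1,\qquad 3\delta\le\gamma/4,\qquad5^v\delta C_1<c_1.\tag{7}$$

The last two conditions are needed only for Corollary 3.2.

*Summing the costs.* Let $Q$ be active and good. By (3), at most $K$ groups have a unit in $3Q$. The groups attached to $Q$ all have $r_g\le\ell$, and they are of three kinds.

- Those with $r_g<3\delta\ell$ together contribute at most $9\delta^2\ell^2kK/n$ to $J$.
- Those stalled in $3Q$ number at most $\delta K$. Together they contribute at most $\delta\ell^2kK/n$.
- Each remaining group has $|\bar\psi_g-\mu_g|>3\epsilon\ell$. It contributes at most $k\ell^2/n\le\epsilon^{-2}(k/n)|\bar\psi_g-\mu_g|^2$.

The first two kinds contribute at most $10\delta C_1\ell^{v+2}$. By (6) and (7), their total over all good cubes is at most $J/2$.

Groups attached to cubes with $\ell<\ell_0$ contribute at most $\ell_0^2$ in all. Groups attached to a bad cube $Q$ contribute at most $\ell^2N(3Q)/n$. Hence

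$$J\le2\epsilon^{-2}\Delta+R,\qquad R=2\ell_0^2+\frac2n\sum_{Q\text{ bad}}\ell^2N(3Q).$$

For $\ell\ge\ell_0$ we have $E[N(3Q)^2]\le C(n\ell^v)^2$. Cauchy–Schwarz and (5) now give

$$E[R]\le2\ell_0^2+C\sum_{\ell\text{ dyadic}}\ell^2e^{-cn\ell^v/(2k)}\le2\ell_0^2+C(k/n)^{2/v}\le H^Cn^{-2/v}.\qquad∎$$

**Proof of Theorem 3.1.** Part (i) is Theorem A.2 in regime I.

For part (ii), suppose every step of a run satisfies $F\le\Lambda\Delta+R$. Let $F_t$ be the objective of $\mathcal G^{(t)}$ computed in the metric $A$, so that $F(\mathcal G^{(t)})\le F_t\le\kappa F(\mathcal G^{(t)})$. The step producing $\mathcal G^{(t+1)}$ has normalized cost

$$F_{t+1}+\frac kn\sum_g|\bar\psi_g-\mu_g|_A^2\ \ge\ F_{t+1}+\Delta .$$

This cost is at most $F_t$, because the old assignment is feasible. Hence $F_{t+1}\le\kappa\Lambda(F_t-F_{t+1})+\kappa R$. Rearranging gives $F_{t+1}-\kappa R\le\frac{\kappa\Lambda}{1+\kappa\Lambda}(F_t-\kappa R)$, and so

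$$F(\mathcal G^{(t)})\le\kappa\Big(1-\frac1{1+\kappa\Lambda}\Big)^tF(\mathcal G^{(0)})+\kappa R.\tag{8}$$

Centroids lie in $\Omega$ by convexity, so part (i) applies to every step of a run. Set $R_n=\kappa R$ and enlarge $C$. ∎

**Proof of Corollary 3.2.** (i) Theorem 3.1 gives $F_n^+\le\kappa(\operatorname{diam}\Omega)^2/n+R_n$, which proves the first claim.

For the second, let $\rho_i$ be the distance from $\psi_i$ to its nearest neighbor. For any group,

$$\sum_{i\in g}|\psi_i-\bar\psi_g|^2=\frac1{2k}\sum_{i,j\in g}|\psi_i-\psi_j|^2\ge\frac14\sum_{i\in g}\rho_i^2 .$$

Also $P(\rho_i\le\eta n^{-1/v})\le C\eta^v$. By Markov's inequality, with probability at least $1-4C\eta^v$, fewer than $n/4$ units have $\rho_i\le\eta n^{-1/v}$. On this event, $F_n^-\ge\eta^2n^{-2/v}/16$ for $n\ge2k$. Since $\eta$ is arbitrary, $F_n^+/F_n^-=O_p(1)$.

(ii) We use the construction in the proof of Theorem A.2. At a fixed point, let $g$ maximize $r_g$. Then $L_g=r_g$. Let $g$ be attached to the cube $Q$ of side $\ell$, and suppose that $\ell\ge\ell_0$ and that all cubes of side $\ell$ are good.

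The ball that Lemma A.3(2) gives for $g$ lies within distance $r_g$ of $\mu_g$ and contains a test ball of $Q$. It therefore holds at least $c_1n\ell^v$ units of $S$, each with $d_j\ge\gamma\ell/4\ge3\delta\ell$. The group $h$ of such a unit has $|\mu_h-\mu_g|\le2r_g$, so $L_h=r_g$. Thus $h$ is attached to one of the $5^v$ dyadic cubes $Q'$ of side $\ell$ in $5Q$. It is stalled in $3Q'$, since $\mu_h=\bar\psi_h$. It follows that

$$c_1n\ell^v\le5^v\delta kK\le5^v\delta C_1n\ell^v,$$

which contradicts (7).

So either $\ell<\ell_0$ or some cube of side $\ell$ is bad. By (5) and a union bound, for large $C_k$ the probability that some cube with $n\ell^v\ge C_k^v\log n$ is bad tends to zero. Since $r_g\le\ell$, the claim follows. ∎

**Proof of Theorem 3.3.** Fix $\eta>0$. Choose $\zeta>0$ with $E[|\psi|^2\mathbf 1(|\psi|>\zeta)]<\eta$. Then choose a cube $Q$ of side $\ell$ and a constant $M$ such that $W=Q\cap\{f\le M\}$ satisfies $k\zeta^2P(\psi\notin W)<\eta$.

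A group contributes at most $n^{-1}\sum_{i\in g}|\psi_i|^2$ to $F$. The groups having a unit outside $W$ contain at most $kN(W^c)$ units, so together they contribute at most

$$k\zeta^2N(W^c)/n+n^{-1}\sum_{i=1}^n|\psi_i|^2\mathbf 1(|\psi_i|>\zeta).$$

With probability tending to one, this is at most $2\eta$.

Now replace each $\psi_i\notin W$ by an independent uniform draw from a cube disjoint from $Q$. The new sample is iid, with a density at most $M$ on $Q$. In any step of the original sample, the groups lying entirely in $W$ form a step for the new sample, because a restriction of an optimal assignment is optimal. Apply Proposition A.1 to the new sample in regime II, with $K=\lceil n(1+6M\ell^v)\rceil$. With probability tending to one, the following bounds hold for the groups in $W$, in every step.

- Those with $r_g<\delta\ell$ contribute at most $\delta^2\ell^2$ to $F$.
- The stalled groups contribute at most $\delta Kkv\ell^2/n$.
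- Each other group contributes at most $kv\ell^2/n\le v\epsilon^{-2}(k/n)|\bar\psi_g-\mu_g|^2$.

Choose $\delta$, independent of $n$, so that the first two bounds sum to at most $\eta$. Then with probability tending to one, every step on every subset satisfies $F\le v\epsilon^{-2}\Delta+3\eta$. Apply (8), using $F(\mathcal G^{(0)})\le n^{-1}\sum_i|\psi_i|^2=O_p(1)$. The supremum in the theorem is at most $3\kappa\eta+o_p(1)$, and $\eta$ was arbitrary. ∎

**Proof of Corollary 4.1.** (i) Theorem 3.3 applies at both stages. A remainder group adds at most $\max(k_1,k_2)\max_i|\psi_i|^2/n=o_p(1)$ to $F$. Both partitions are therefore tight, and Cytrynbaum's theorem applies.

(ii) We first check (2) for the sampling indicators. Let $X$ count the sampled units in a ball $B$. Given the covariates and the first partition, $X$ is a sum of independent hypergeometric and Bernoulli variables. By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence

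$$E[e^{-X}]\le E\big[(1-q(1-e^{-1}))^{N(B)}\big]\le\exp\big(-q(1-e^{-1})nP(\psi\in B)\big).$$

Markov's inequality gives (2) with $\beta=q/4$. Now apply Theorem A.2 and (8), using regime I for sampling and regime II for assignment. For $t_n\ge C'\log n$, both partitions have $E[F]=O(n^{-2/v})$.

Following Cytrynbaum, write

$$\hat\theta=\frac1n\sum_i\tau_i+\frac1{nq}\sum_i(T_i-q)\tau_i+\frac1{nqp(1-p)}\sum_iT_i(D_i-p)\bar Y_i .$$

The second and third terms each have mean zero given everything that precedes their randomization. So the three terms are uncorrelated.

Consider a complete sampling group, and let $m_i$ and $s_i^2$ be the mean and variance of $\tau_i$ given $\psi_i$. Given the covariates and the partition, $\sum_{i\in g}(T_i-q)\tau_i$ has second moment

$$q(1-q)\Big[\sum_{i\in g}s_i^2+\frac{k_1}{k_1-1}\sum_{i\in g}(m_i-\bar m_g)^2\Big].$$

By the Lipschitz condition, the last sum is at most $C\sum_{i\in g}|\psi_i-\bar\psi_g|^2$. For the remainder group, the second term in brackets is replaced by $\sum_{i\in g}m_i^2=O(1)$. Sums over different groups are uncorrelated.

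The same calculation applies to assignment, with $p$ and $\bar Y_i$, after also conditioning on $T_{1:n}$. Since $E[T_i|\psi_{1:n}]=q$, the conditional variance terms together with $\operatorname{Var}(\tau)$ contribute exactly $V$ to $n\operatorname{Var}(\hat\theta)$. The other terms contribute $O(n^{-2/v}+n^{-1})$. ∎

### A.3 Proof of Proposition A.1

Change coordinates by a similarity so that $Q=[0,1]^v$. The density on $Q$ is then at most $kK/(6n)$. In this proof, constants depend only on $(v,\kappa,\delta)$, and in particular not on $b$. We take $b$ large enough that

$$\epsilon\le\frac{\gamma\delta}{10\sqrt v},\qquad K\ge\max(k^2,4/\delta).$$

Put $m=\lfloor\delta K/2\rfloor$, so that $m\ge\delta K/4$. Partition the unit sphere into at most $C$ classes $\Theta$ of diameter at most $\gamma/4$. Let $\mathcal E_K$ be the family of lists of ellipsoids from Lemma A.4.

*Part 1: Three likely events.* Given a list in $\mathcal E_K$, call a point of $Q$ *crowded* if it lies in more than $\lambda$ of the listed ellipsoids, counted with multiplicity. The integer $\lambda$ is chosen below. Consider the following events.

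- (E1) $N(Q)\le kK$.
- (E2) For every list in $\mathcal E_K$, fewer than $m$ units are crowded.
- (E3) For any $K$ or fewer affine functions with distinct gradients, at most $(v+1)K$ units lie at points where two of the functions agree.

By (1), (E1) fails with probability at most $(e/6)^{kK}\le e^{-K}$.

For each list, the crowded set has volume at most $C/\lambda$. By (1) and a union bound, (E2) fails with probability at most $C^K(Ck/\lambda)^m$. We take $\lambda\ge v$ to be a constant multiple of $k$, large enough that this is at most $e^{-K}$.

Event (E3) holds almost surely. To see this, let $s=(v+1)K+1$. Fix $s$ units and a pair of function indices for each. The coefficients and covariates for which each of these units equalizes its pair form a smooth manifold of dimension at most $(s-1)+(v-1)s<vs$. Its projection onto the covariates is a null set in $\mathbb R^{vs}$.

*Part 2: Counting descriptions.* Fix a set of $m$ *hidden* units, and condition on the covariates of the other, *visible*, units. If more than $kK$ visible units lie in $Q$, we declare that there are no descriptions. Otherwise, a *description* consists of the following five items.

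(a) A list $(E_1,\dots,E_{K'})\in\mathcal E_K$. There are at most $C^K$ choices.

(b) A set $O$ of visible units in $Q$, with $\#O<k$ in regime I. In regime I there are at most $(kK+1)^k\le C^K$ choices, since $k\le\sqrt K$. In regime II there are at most $2^{kK}=H^K$.

(c) A label $\sigma(i)\in[K']$ for each visible, uncrowded unit $i$ in $Q$ that is not in $O$. We require that there exist affine functions $a_1,\dots,a_{K'}$ such that $\sigma(i)$ maximizes $a_s(\psi_i)$ over $\{s:\psi_i\in E_s\}$, with a unique maximizer for all but at most $(v+1)K$ units.

(d) For each class $\Theta$, a union $U_\Theta$ of closed cubes from the grid of side $\epsilon$ on $Q$. There are at most $2^{C\epsilon^{-v}}\le C^K$ choices.

(e) A set of $m$ *selected* labels, and a class $\Theta(s)$ for each. There are at most $C^K$ choices.

It remains to count the choices in (c), given (a) and (b). The sets of maximizers are determined by the signs of at most $kK\lambda^2$ linear forms $a_s(\psi_i)-a_{s'}(\psi_i)$, in at most $(v+1)K$ unknown coefficients. In general, $r\ge d$ linear forms on $\mathbb R^d$ have at most $\sum_{j\le d}2^j\binom rj\le(2er/d)^d$ sign vectors in $\{-,0,+\}^r$. This follows by adding one hyperplane at a time. Breaking the ties gives at most $\lambda^{(v+1)K}$ further choices. So (c) has at most $(2ek\lambda^3)^{(v+1)K}\le k^{CK}$ choices.

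In total there are at most $H^{C_3K}$ descriptions, and the set of descriptions is determined by the visible units.

*Part 3: Thin descriptions are not realized.* For a selected label $s$, let $y_s=\sum_{\sigma(i)=s}\psi_i$ and define the target set

$$B_s=\{x\in Q\cap E_s:\ (x+y_s)/k\in U_{\Theta(s)}\}.$$

Call the description *thin* if $\operatorname{vol}B_s\le C_4k\epsilon\operatorname{vol}E_s$ for every selected $s$. Here $C_4=C_4(v,\kappa,\delta)$ is the constant produced in Part 4. Call the description *realized* if the hidden units can be matched bijectively to the selected labels so that each lies in its target.

The ellipsoids have total volume at most $C$. By the AM–GM inequality, the product of the $m$ selected volumes is at most $(C/m)^m$. A thin description is therefore realized with conditional probability at most

$$m!\prod_{s\text{ selected}}\frac{kK}{n}\operatorname{vol}B_s\le m!\Big(\frac{Ck^2\epsilon K}{nm}\Big)^m\le m!\Big(\frac{Ck^2\epsilon}{n}\Big)^m.$$

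Sum over descriptions and over the at most $n^m/m!$ hidden sets. The probability that some thin description is realized is at most $H^{C_3K}(Ck^2\epsilon)^m$. Since $\epsilon=H^{-b}$ and $m\ge\delta K/4$, this is at most $e^{-K}$ once $b$ is a large enough constant.

*Part 4: Many stalled groups give a realized thin description.* Suppose (E1)–(E3) hold. Suppose also that some step has at most $K$ groups with a unit in $Q$ and more than $\delta K\ge2m$ stalled groups.

Take the affine functions of Lemma A.3(1) for the groups with a unit in $Q$. Lemma A.4 gives a numbering of these groups and a list in $\mathcal E_K$ such that $E_s$ contains all units of group $s$ that lie in $Q$. By (E2), we can select $m$ stalled groups with no crowded unit. Hide one unit from each.

Let $O$ be the set of visible units in $Q$ that are not in $S$, and let $\sigma$ record the true groups. By (E1) and (E3), these are valid choices in (a)–(c). For a selected group, $y_s$ is the sum of the covariates of its $k-1$ visible units.

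For each selected group $g$, take $x_g$ and $w_g$ as in Lemma A.3. Let $w_g'$ be the unit vector in the direction of $x_g-\bar\psi_g$. Since $g$ is stalled, (1) gives

$$|x_g-\bar\psi_g|\ge\delta/2,\qquad|w_g'-w_g|\le2\epsilon/\delta\le\gamma/4 .$$

Assign to $g$ the class that contains $w_g'$. Form $U_\Theta$ by taking, for each selected group of class $\Theta$, one grid cube containing its centroid. This completes a description, and it is realized by construction.

To prove that it is thin, we claim that every line with direction $\theta\in\Theta$ meets $U_\Theta$ in length at most $C\epsilon$. Suppose that $z$ and $z+\xi\theta$ both lie in $U_\Theta$, with $\xi\ge32\sqrt v\,\epsilon/\gamma$. These points are within $2\sqrt v\,\epsilon$ of the centers $\mu_g$ and $\mu_h$ of selected groups of class $\Theta$. Thus

$$|\mu_h-\mu_g-\xi\theta|\le4\sqrt v\,\epsilon .$$

By (1), the direction of $\mu_h-\mu_g$ is within $\gamma/4$ of $\theta$, and hence within $3\gamma/4$ of $w_g$. Lemma A.3(3) gives

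$$\epsilon\ge|\bar\psi_h-\mu_h|\ge\gamma\delta-\xi-4\sqrt v\,\epsilon,$$

so $\xi\ge\gamma\delta/2$. Consequently, any interval of length $\gamma\delta/4$ on the line meets $U_\Theta$ in a set of diameter at most $32\sqrt v\,\epsilon/\gamma$. At most $C$ such intervals cover the part of the line in $Q$, which proves the claim.

Now let $s$ be the label of a selected group $g$. By the claim, every line parallel to $w_g'$ meets $B_s$ in length at most $Ck\epsilon$. Let $\Pi$ be the $(v-1)$-dimensional volume of the orthogonal projection of $E_s$ along $w_g'$. Fubini's theorem gives $\operatorname{vol}B_s\le Ck\epsilon\,\Pi$.

On the other hand, $E_s$ contains the segment $[\bar\psi_g,x_g]$, which is parallel to $w_g'$ and has length at least $\delta/2$. The volume of an ellipsoid equals a dimensional constant times the product of its longest chord in a given direction and its projected volume along that direction. So $\operatorname{vol}E_s\ge c\,\delta\,\Pi$. This yields $\operatorname{vol}B_s\le C_4k\epsilon\operatorname{vol}E_s$, and the description is thin.

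The conclusion of the proposition can therefore fail only if one of (E1)–(E3) fails or a thin description is realized. This has probability at most $3e^{-K}$. ∎

### A.4 Lemmas

**Lemma A.3 (Geometry of a Step).** *Consider a step on $S$ with all $r_g>0$. For each group $g$, let $x_g$ be the covariate of a unit of $g$ with $|x_g-\mu_g|=r_g$, and let $w_g=(x_g-\mu_g)/r_g$.*

1. *There are affine functions $(a_g)$ with distinct gradients such that $a_g(\psi_i)=\max_ha_h(\psi_i)$ whenever $i\in g$.*
2. *Every unit $j\in S$ in the ball with center $x_g-\gamma r_gw_g/4$ and radius $\gamma^2r_g/8$ has $d_j\ge\gamma r_g/2$.*
3. *If $\mu_h=\mu_g+s\theta$ with $s>0$, $|\theta|=1$ and $|\theta-w_g|\le\gamma$, then $|\bar\psi_h-\mu_h|\ge\gamma r_g-s$.*

*Proof.* (1) The transportation polytope has integral vertices, so the assignment also solves its linear programming relaxation. By duality, there are numbers $\alpha_h$ such that, for $i\in g$, the index $g$ minimizes $|\psi_i-\mu_h|_A^2-\alpha_h$ over $h$. Take $a_h(x)=2\langle x,\mu_h\rangle_A-|\mu_h|_A^2+\alpha_h$.

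For the other two parts, note that exchanging two units cannot lower the cost. Hence

$$\langle x_g-\psi_j,\ \mu_g-\mu_h\rangle_A\ge0\quad\text{for all groups } h \text{ and all } j\in h.\tag{9}$$

Also, if $|\theta|=1$, $|\theta-w_g|\le\gamma$ and $s>0$, then

$$\langle\theta,\ r_gw_g-s\theta\rangle_A\ge r_g(1-\kappa\gamma)-\kappa s=\kappa(\gamma r_g-s).\tag{10}$$

(2) Let $j\in h$ lie in the ball, and write $\psi_j=x_g-s\theta$ with $s=|x_g-\psi_j|$. Then $0<s\le\gamma r_g/2$, and $|\theta-w_g|\le\gamma$ by (1). Inequality (9) gives $\langle\theta,\mu_g-\mu_h\rangle_A\ge0$. Since $\psi_j-\mu_g=r_gw_g-s\theta$, (10) yields

$$\kappa d_j\ge\langle\theta,\psi_j-\mu_h\rangle_A\ge\langle\theta,\psi_j-\mu_g\rangle_A\ge\kappa\gamma r_g/2 .$$

(3) Averaging (9) over $j\in h$ gives $\langle\theta,\bar\psi_h-x_g\rangle_A\ge0$. Since $x_g-\mu_h=r_gw_g-s\theta$, (10) yields

$$\kappa|\bar\psi_h-\mu_h|\ge\langle\theta,\bar\psi_h-\mu_h\rangle_A\ge\langle\theta,x_g-\mu_h\rangle_A\ge\kappa(\gamma r_g-s).\qquad∎$$

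**Lemma A.4 (Enclosing Ellipsoids).** *There is a constant $C=C(v)$ with the following property. For each $K\ge1$, there is a family $\mathcal E_K$ of at most $C^K$ lists of ellipsoids, each list having length at most $K$ and total volume at most $C$. Let $a_1,\dots,a_{K'}$ be any affine functions with distinct gradients, where $K'\le K$, whose cells*

$$P_s=\{x\in[0,1]^v:\ a_s(x)=\max_ra_r(x)\}$$

*are all nonempty. Then, after renumbering the functions, some list $(E_1,\dots,E_{K'})\in\mathcal E_K$ has $P_s\subseteq E_s$ for every $s$.*

*Proof.* Write $Q=[0,1]^v$ and $\varphi_s=\max_ra_r-a_s$. Each $\varphi_s$ is convex and nonnegative, and its zero set in $Q$ is $P_s$. Any two of these functions differ by an affine function. Distinct gradients imply $\sum_s\operatorname{vol}P_s\le1$.

*Sections.* Let $j^*=\lceil\log_2K\rceil$, and let $j(s)$ be the largest $j\le j^*$ with $\operatorname{vol}P_s\le2^{-j}$. The volume of $\{x\in Q:\varphi_s(x)\le h\}$ is continuous in $h\ge0$, because level sets of a convex function above its minimum are null. For $0\le j\le j(s)$, let $h_{s,j}$ be the smallest $h\ge0$ at which this volume equals $2^{-j}$, and let $X_{s,j}$ be the corresponding set.

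These convex bodies decrease in $j$ and contain $P_s$, and $X_{s,0}=Q$. Let $G_{s,j}$ be the ellipsoid of maximal volume in $X_{s,j}$. By John's theorem, $G_{s,j}\subseteq X_{s,j}\subseteq vG_{s,j}$.

*Covering at one level.* Fix $j$ and drop it from the notation. Go through the indices $s$ with $j(s)\ge j$ in decreasing order of $h_s$. Keep $s$ if $\frac12G_s$ is disjoint from $\frac12G_r$ for every $r$ already kept. Comparing volumes, at most $(2v)^v2^j$ indices are kept. We claim that, with $\Gamma=13v^2$,

$$\text{every } X_s \text{ is contained in } \Gamma G_r \text{ for some kept } r.\tag{11}$$

Given $s$, there is a kept $r$ with $h_r\ge h_s$ and a point $y\in\frac12G_r\cap\frac12G_s$. Let $G_s^0$ and $G_r^0$ be the translates of $G_s$ and $G_r$ centered at the origin. For $z\in\frac12G_s^0$, both points $y\pm z$ lie in $X_s$. Second differences are unchanged by adding an affine function, so

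$$\varphi_r(y+z)+\varphi_r(y-z)=2\varphi_r(y)+\varphi_s(y+z)+\varphi_s(y-z)-2\varphi_s(y)\le2h_r+2h_s\le4h_r .$$

Take any $x_0\in P_r$. By convexity, both points $\frac34x_0+\frac14(y\pm z)$ lie in $X_r$. Their difference $z/2$ therefore lies in $2vG_r^0$. This shows that $G_s^0\subseteq8vG_r^0$, and hence

$$X_s\subseteq y+(v+\tfrac12)G_s^0\subseteq\big(\tfrac12+8v(v+\tfrac12)\big)G_r\subseteq\Gamma G_r .$$

This proves (11).

*Encoding across levels.* Put $c_0=\frac12(3\Gamma v)^{-v}$. The ellipsoids inside the unit ball with at least $c_0$ times its volume form a compact family. For each member $G'$, all members $G$ in some neighborhood of $G'$ satisfy $\Gamma G\subseteq2\Gamma G'\subseteq3\Gamma G$.

Take a finite subcover and transport it by affine maps. This assigns to each ellipsoid $E$ a fixed set $\mathcal N(E)$ of at most $C$ ellipsoids with the following property. If an ellipsoid $G\subseteq E$ has $\operatorname{vol}G\ge c_0\operatorname{vol}E$, then some $\widehat G\in\mathcal N(E)$ satisfies

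$$\Gamma G\subseteq\widehat G\subseteq3\Gamma G.\tag{12}$$

By induction on $j$, we now give each kept ellipsoid $G_{s,j}$ a *code* $\widehat G_{s,j}$ satisfying (12). At level $0$, the only kept ellipsoid is the ball inscribed in $Q$, and we use its dilate by $\Gamma$.

Suppose $s$ is kept at level $j+1$. By (11), $G_{s,j+1}\subseteq X_{s,j}\subseteq\widehat G_{r,j}$ for some $r$ kept at level $j$. Moreover,

$$\frac{\operatorname{vol}G_{s,j+1}}{\operatorname{vol}\widehat G_{r,j}}\ge\frac{v^{-v}2^{-j-1}}{(3\Gamma)^v2^{-j}}=c_0 .$$

So we can choose its code from $\mathcal N(\widehat G_{r,j})$.

*Counting.* Given the set of codes at level $j$, the codes at level $j+1$ form a subset of a known set of at most $C2^j$ ellipsoids. Over all choices of the affine functions, there are therefore at most $\prod_{j<j^*}2^{C2^j}\le2^{CK}$ possible collections of codes. Each collection contains at most $CK$ ellipsoids.

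By (11) and (12), each $P_s$ lies in a code of level $j(s)$. That code has volume at most

$$(3\Gamma)^v2^{-j(s)}\le(3\Gamma)^v(2\operatorname{vol}P_s+1/K).$$

These volumes sum to at most $3(3\Gamma)^v$. Let $\mathcal E_K$ consist of all multisets of at most $K$ codes from a single collection whose total volume is at most $3(3\Gamma)^v$, each listed in one fixed order. There are at most $2^{CK}\cdot2^{CK+K}$ of them. ∎
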